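\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\numberwithin{equation}{section}

\newcommand{\mH}{\mathcal H}
\newcommand{\mN}{\mathcal N}
\newcommand{\mW}{\mathcal W}
\newcommand{\mX}{\mathcal X}
\newcommand{\mY}{\mathcal Y}
\newcommand{\oN}{\overline{\mathcal N}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\op}[1]{\textnormal{\textsf{#1}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Zero-Error Communication over Networks\\ with Entangled Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
  The \emph{ambiguity} of a network is the length of the shortest list
  in which the receiver can be certain to find the sender's message,
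  although the channels are noisy and some of the other players are
  malicious. We ask what becomes of it when the channels remain
  classical, but neighboring players share entanglement. We show that
  the players can then forward, copy and process values exactly, in an
  encoding whose only defect is that reading it gives two candidates.
  Hence the ambiguity is at most twice the classical ambiguity of the
  same network without noise.

  In the second part we determine the ambiguity exactly, for every
  adversary structure and every network in which neighbors can
  communicate in both directions. Of the channels, it only matters
  which ones can carry a bit without error. If all of them can,
  entanglement does not help. If none of them can, the noise costs
  exactly a factor of two.
\end{abstract}

\section{Introduction}

Communication with no error at all was first studied by Shannon
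\cite{shannon56}. It is very sensitive to noise: if any two inputs of
a channel have a common output, then no number of uses will transmit a
bit. Elias \cite{elias88} showed that such a channel is still useful if
the receiver may answer with a \emph{list} of bounded length, unless
some output is possible for all inputs.

Wullschleger \cite{wull04} called the shortest possible length the
\emph{ambiguity} of the channel, and proved that this number alone
decides which other channels it can simulate. He went on to networks
with malicious players, for which exact transmission over perfect
channels had been studied in \cite{dolev82,kgsr02}. Ambiguities
multiply along a path, so they can grow exponentially with its length.
For $n$ parallel channels of ambiguity $A$, of which $t<n$ may be
malicious, the ambiguity is $\lfloor nA/(n-t)\rfloor$.

Cubitt, Leung, Matthews and Winter \cite{clmw10} found that shared
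entanglement can improve zero-error communication over a classical
channel, but cannot make a zero-error capacity positive. Several
cooperating senders or receivers are treated in \cite{pss15}. Closest
to our methods is the work on channels with quantum outputs. Duan,
Severini and Winter \cite[Section II]{dsw16} observed that nearly
orthogonal pure states can be narrowed down to two candidates without
error. Dalai, Girardi and Lami \cite{dgl26} obtained codes with lists
of size two for pure-state channels, and Johnston, Lovitz, Russo and
Sikora \cite{jlrs25} characterized the number of guesses needed for a
given family of pure states. These results do not involve malicious
relays. General quantum networks with malicious players are described
as largely open in the survey \cite{cds26}.

In this paper we ask for the ambiguity of a network of classical
channels in which \emph{neighbors} share entanglement. The sender and
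the receiver need not share any, and a malicious player keeps his
halves of the entangled states. A relay now faces a difficulty. If he
decodes a message, he has several candidates to pass on, and the lists
multiply. If he only passes on a quantum state, he cannot give the same
message to several neighbors, which an optimal protocol may require. We
avoid both problems by computing on non-orthogonal states. Any
classical protocol for the noiseless network can be run in this way,
even if malicious players inject superpositions, and only the receiver
has to decode. This costs a factor of at most two in every network
(Corollary~\ref{upper}).

The second part contains the main result, an exact combinatorial
formula for the ambiguity of every \emph{two-way} network, that is, one
in which honest neighbors can reach each other in both directions
(Theorem~\ref{exact}). It holds for any adversary structure and any
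mixture of perfect and noisy channels. If no channel is perfect, it
gives exactly twice the ambiguity of the noiseless network
(Theorem~\ref{two}). For example, let all channels be noisy, let the
sender and the receiver be non-adjacent with vertex connectivity
$\kappa$, and let any $t<\kappa$ other players be malicious. Then the
ambiguity is
\[ 2\left\lfloor \frac{\kappa}{\kappa-t}\right\rfloor, \]
whatever the lengths of the paths and the ambiguities of the channels.
We also solve the parallel concatenation of \cite{wull04}, with or
without feedback (Theorem~\ref{parallel}). For general one-way networks
we obtain an upper and a lower bound, but not the exact value. As in
\cite{wull04}, efficiency plays no role: our protocols use a finite but
very large amount of communication and entanglement.

\section{Definitions}

We use the channels of \cite{wull04}, with finite alphabets.

\begin{definition}
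  A \emph{channel} is a relation $\mW\subseteq\mX\times\mY$ in which
  every input and every output occurs. An output $y$ is \emph{allowed}
  for the input $x$ if $(x,y)\in\mW$. The \emph{ambiguity} $A(\mW)$ is
  the supremum of all $a$ such that any $a$ inputs have a common
  allowed output. The channel is \emph{perfect} if $A(\mW)=1$,
  \emph{noisy} if $2\le A(\mW)<\infty$, and \emph{trivial} if
  $A(\mW)=\infty$.
\end{definition}

A channel of finite ambiguity $a$ can transmit an element of any finite
set $M$ in such a way that the receiver is left with at most $a$
candidates \cite{elias88,wull04}. To see this, fix $a+1$ inputs without
a common output. Use the channel once for each $(a+1)$-subset of $M$,
encoding its elements by these inputs and all other elements
arbitrarily. Whatever is received, at most $a$ elements are consistent
with it.

\begin{definition}
  A \emph{network} $\mN$ consists of a finite undirected graph on a set
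  $V$ of \emph{players}, two channels $\mW_{uv}$ from $u$ to $v$ and
  $\mW_{vu}$ from $v$ to $u$ for every edge (or \emph{link})
  $\{u,v\}$, a sender $s$, a receiver $r\ne s$, and an \emph{honest set
  structure} $\mH$. The latter is a non-empty family of subsets of $V$,
  each containing $s$ and $r$.
\end{definition}

The complements of the honest sets form an adversary structure in the
sense of \cite{hirmau97}. A one-way link is a link with one trivial
channel. A link with two trivial channels will only provide
entanglement.

\begin{definition}
  An ordered pair $(u,v)$ of neighbors is \emph{usable} if every
  $h\in\mH$ that contains $u$ and $v$ contains a directed path of
  non-trivial channels from $u$ to $v$. The network is \emph{two-way}
  if all ordered pairs of neighbors are usable. The \emph{noiseless
  network} $\oN$ is obtained by replacing $\mW_{uv}$ with a noiseless
  bit channel for every usable pair $(u,v)$.
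\end{definition}

If $\mW_{uv}$ is non-trivial, then $(u,v)$ is usable. So every network
without trivial channels is two-way.

\begin{definition}
  A \emph{protocol} assigns to every link a pure state of two
  finite-dimensional registers, one for each end. The \emph{initial
  vector} is the tensor product of these link states and of a
  finite-dimensional workspace in the state $\ket0$ for each player.
  Every player keeps a classical \emph{record}. At the start, the
  record of $s$ is his input $m$, and the others are empty. Then
  follows a fixed finite sequence of steps of two kinds.
  \begin{enumerate}
  \item A player applies an \emph{instrument} to his registers. This is
    a finite family of operators $K_o$ with $\sum_o K_o^*K_o=I$, which
    may depend on his record. He adds the outcome $o$ to his record.
  \item A channel $\mW_{uv}$ is used. The input is a function of the
    record of $u$, and the output is added to the record of $v$.
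  \end{enumerate}
  The output of the protocol is a function of the record of $r$. A
  protocol without link states and instruments is \emph{classical}.
\end{definition}

Mixed link states, more general measurements and random coins add
nothing, since states can be purified, outcomes refined and coins
fixed. We will also use instruments between different spaces, which can
be realized in the workspace.

\begin{definition}
  Let $h\in\mH$. An \emph{execution} for $(h,m)$ is a choice of an
  outcome for every instrument of a player in $h$, and of an output for
  every use of a channel that ends in $h$, with two properties. Every
  channel between two players of $h$ gives an allowed output. And the
  \emph{vector of the execution}, obtained by applying the chosen
  operators $K_o$ to the initial vector, is not zero.
\end{definition}

Executions are exactly what can happen when the players outside $h$ are
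malicious. The adversary acts on other registers than the honest
players do, so his operators commute with theirs, and outcomes whose
vector is zero have probability zero whatever he knows or does.
Conversely, every execution has positive probability if the malicious
players send uniformly random symbols and the channels choose uniformly
among the allowed outputs.

\begin{definition}
  The \emph{ambiguity with entanglement} $A^*(\mN)$ is the least $a$
  such that for every finite input set $M$ there is a protocol whose
  output is always a set of at most $a$ elements of $M$, and contains
  $m$ in every execution for $(h,m)$, for all $h\in\mH$ and $m\in M$.
  If there is no such $a$, it is $\infty$. The \emph{classical
  ambiguity} $A(\mN)$ is defined in the same way with classical
  protocols.
\end{definition}

This number has the same meaning as in \cite{wull04}: the players can
simulate a channel $\mW$ from $s$ to $r$ if and only if
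$A^*(\mN)\le A(\mW)$. In one direction, the receiver takes a common
output of the inputs on his list. In the other, the simulation is
repeated with fresh link states to run the list code above.

\section{Reduction of Channels}

In this section we show that entanglement lets noisy channels take the
place of perfect ones, as long as nobody looks at what is sent.

Subspaces $E_x$ of a finite-dimensional Hilbert space are
\emph{$\varepsilon$-separated} if $|\ip{\alpha}{\beta}|\le\varepsilon$
for all unit vectors $\alpha\in E_x$ and $\beta\in E_{x'}$ with
$x\ne x'$. The first lemma is a version for subspaces of the Gram
matrix criterion of Chefles, Jozsa and Winter \cite{cjw04}. As in
\cite{dgl26}, positivity comes from diagonal dominance.

\begin{lemma}\label{convert}
  Let $(E_x)_{x\in X}$ be $\varepsilon$-separated, and let
  $(\theta_x)_{x\in X}$ be unit vectors of another space with
  $|\ip{\theta_x}{\theta_{x'}}|\ge|X|\varepsilon>0$ for all $x\neq x'$.
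  Then there is an instrument $(K_o)$ such that every $K_o$ maps each
  $E_x$ into $\mathbb C\theta_x$, and maps the whole space into the
  span of the $\theta_x$.
\end{lemma}

\begin{proof}
  On the external direct sum $D=\bigoplus_x E_x$, consider the
  Hermitian form
  \[ B(\alpha,\beta)=\sum_{x,x'}
     \frac{\ip{\alpha_x}{\beta_{x'}}}{\ip{\theta_x}{\theta_{x'}}}. \]
  By the assumption and the Cauchy--Schwarz inequality,
  \[ B(\alpha,\alpha)\ge\sum_x\|\alpha_x\|^2-\frac1{|X|}
     \sum_{x\ne x'}\|\alpha_x\|\,\|\alpha_{x'}\|\ge0. \]
  Taking a square root of $B$ gives linear maps $R_x:E_x\to D$ with
  \[ \ip{\theta_x\otimes R_x\alpha}{\theta_{x'}\otimes R_{x'}\beta}
     =\ip{\alpha}{\beta}
     \qquad(\alpha\in E_x,\ \beta\in E_{x'}). \]
  So the maps $\alpha\mapsto\theta_x\otimes R_x\alpha$ combine to a
  well-defined isometry $J$ on $\sum_xE_x$. Let $F$ be the orthogonal
  complement of this sum. Enlarge the second tensor factor to
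  $D\oplus F$, fix some $x_0$, and put
  $J\alpha=\theta_{x_0}\otimes\alpha$ for $\alpha\in F$. The instrument
  applies $J$ and measures the second factor in an orthonormal basis.
\end{proof}

We say that this instrument \emph{converts} $E_x$ into $\theta_x$. An
element $x$ of a finite set $X$ will be stored as the unit vector
\[ \varphi^\eta_x=\sqrt\eta\,\ket{\bot}+\sqrt{1-\eta}\,\ket{x}, \]
where $0<\eta<1$ and $\bot\notin X$. Two different such vectors have
inner product $\eta$. The next lemma moves a value across a link.

\begin{lemma}\label{transfer}
  Let $(u,v)$ be usable, $X$ a finite set and $0<\delta<1$. There are
  pairwise non-orthogonal unit vectors $(\psi_x)_{x\in X}$ and a
  subprotocol that consumes a register of $u$ and creates a register of
  $v$. It uses one fresh state on the link $\{u,v\}$, and the other
  players only act classically. For every fixed choice of outcomes and
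  allowed channel outputs, the following holds.
  \begin{enumerate}
  \item If $u$ and $v$ are honest, the resulting linear map takes each
    $\psi_x$ to a multiple of $\varphi_x^\delta$.
  \item If $v$ is honest, his new register is left in the span of the
    $\varphi^\delta_x$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Player $u$ can send a classical value along every simple directed
  path of non-trivial channels to $v$, where each player on the path
  forwards all his candidates. Let $\ell$ be the sum, over these paths,
  of the product of the ambiguities on the path. Then $v$ always
  obtains at most $\ell$ candidates. Since $(u,v)$ is usable, the right
  value is among them if $u$ and $v$ are honest. Note that $\ell$ does
  not depend on the number of possible values.

  Choose an odd prime $p\ge|X|$ with $|X|\ell/\sqrt p\le\delta$, regard
  $X$ as a subset of $\mathbb F_p$, and let $\omega=e^{2\pi i/p}$. We
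  use the mutually unbiased bases \cite{woofie89}
  \[ \psi_{x,b}=\frac1{\sqrt p}\sum_{z\in\mathbb F_p}
     \omega^{xz^2+bz}\ket z \qquad (b\in\mathbb F_p). \]
  For fixed $x$ these vectors are orthonormal. For $x\ne x'$, the inner
  product $\ip{\psi_{x,b}}{\psi_{x',b'}}$ is a normalized quadratic
  Gauss sum, of absolute value $1/\sqrt p$. Put $\psi_x=\psi_{x,0}$.

  Using a maximally entangled state of two $p$-dimensional registers,
  $u$ performs the measurement of the teleportation protocol
  \cite{bbcjpw93}. For the outcome $k=(k_1,k_2)\in\mathbb F_p^2$, this
  moves his register to $v$ and, up to a scalar, applies the operator
  $U_k\ket z=\omega^{k_2z}\ket{z+k_1}$. He then sends $k$ as above, and
  $v$ obtains a set $S$ of at most $\ell$ candidates. Let
  \[ E_x=\operatorname{span}\{U_k\psi_x : k\in S\}. \]
  Up to a phase, $U_k\psi_x$ equals $\psi_{x,k_2-2xk_1}$. So a unit
  vector of $E_x$ is a combination of at most $\ell$ of the
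  $\psi_{x,b}$, and the absolute values of its coefficients sum to at
  most $\sqrt\ell$. Unit vectors of different $E_x$ therefore have
  inner product at most $\ell/\sqrt p\le\delta/|X|$ in absolute value.
  Player $v$ converts $E_x$ into $\varphi_x^\delta$, and both claims
  follow from Lemma~\ref{convert}.
\end{proof}

What can be done with these two lemmas has a purely classical
description.

\begin{definition}
  In a \emph{sealed protocol}, every player $v$ has a \emph{sealed
  value} $x_v$ and an \emph{open record} $y_v$. At each time, both
  range over finite sets that are fixed in advance. At the start
  $y_s=m$, and everything else is empty. Then follows a fixed finite
  sequence of operations.
  \begin{itemize}
  \item \op{Compute}: $v$ replaces $x_v$ with $f(x_v,y_v)$, for a given
    function $f$.
  \item \op{Send}, for a usable pair $(u,v)$: $v$ replaces $x_v$ with
    $(x_v,x_u)$, and $u$ keeps $x_u$.
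  \item \op{Peek}: a set of at most two values, one of which is $x_v$,
    is appended to $y_v$.
  \item \op{Tell}, for a perfect channel $\mW_{uv}$: $y_u$ is appended
    to $y_v$.
  \end{itemize}
  In a \emph{run} for $(h,m)$, the players of $h$ follow these rules.
  The set in \op{Peek} may be any set as described. If $u\notin h$,
  then $x_u$ in \op{Send} and $y_u$ in \op{Tell} are replaced each time
  with an arbitrary element of their range.
\end{definition}

\begin{theorem}\label{simulate}
  For every sealed protocol on a network, there is a protocol with
  entanglement in which the players keep open records as a part of
  their records, and which has the following property. In every
  execution for $(h,m)$, the open records of the players in $h$ are
  those of some run for $(h,m)$.
\end{theorem}

\begin{proof}
  Let there be $T$ operations. After $t$ of them, a sealed value $x$ is
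  stored as $\varphi^{\eta_t}_x$. We put $\eta_T=1/2$ and go backwards.
  Given $\eta=\eta_t$, we implement operation $t$ and choose
  $\varepsilon=\eta_{t-1}$. By Lemma~\ref{convert}, the vectors
  $\varphi^\varepsilon_x$ can be converted into any given pairwise
  non-orthogonal unit vectors, once $\varepsilon$ is small enough. Only
  finitely many such conversions occur below, and their targets do not
  depend on $\varepsilon$, so one $\varepsilon$ serves for all of them.
  Write $X_v$ for the range of $x_v$ before the operation.

  For \op{Compute}, $v$ converts $\varphi_x^\varepsilon$ into
  $\varphi^\eta_{f(x,y_v)}$.

  For \op{Peek}, we use the idea of \cite[Section II]{dsw16}. Take a
  space with an orthonormal basis indexed by the subsets of $X_v$ with
  one or two elements, and let
  \[ \pi_x=\frac1{\sqrt{|X_v|}}\sum_{x'\in X_v}\ket{\{x,x'\}}. \]
  Two different $\pi_x$ have inner product $1/|X_v|$. Player $v$
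  converts $\varphi^\varepsilon_x$ into $\varphi^\eta_x\otimes\pi_x$,
  measures the second factor, and appends the resulting set to $y_v$.
  This takes $\varphi_x^\varepsilon$ to a multiple of $\varphi_x^\eta$,
  which is zero unless $x$ is in the set.

  For \op{Send}, apply Lemma~\ref{transfer} with $X=X_u$ and
  $\delta=\eta/(|X_u||X_v|)$, and require $\varepsilon\le\delta$.
  Player $u$ converts $\varphi_x^\varepsilon$ into
  $\varphi^\eta_x\otimes\psi_x$ and transfers the second factor. The
  lines spanned by the vectors
  $\varphi^\varepsilon_{x'}\otimes\varphi^\delta_x$, for $x'\in X_v$
  and $x\in X_u$, are $\delta$-separated. Player $v$ converts them into
  $\varphi^\eta_{(x',x)}$.

  For \op{Tell}, $u$ sends $y_u$ over the perfect channel. In all four
  cases, the players whose sealed value has not been mentioned convert
  $\varphi^\varepsilon_x$ into $\varphi^\eta_x$.

  Now fix an execution for $(h,m)$. The link states and the workspace
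  that have not yet been used form a separate tensor factor, which we
  leave out. We claim that after $t$ operations the vector is a sum of
  terms
  \begin{equation}\label{term}
    \Big(\bigotimes_{v\in h}\varphi^{\eta_t}_{x_v}\Big)\otimes\xi ,
  \end{equation}
  where $\xi$ is some vector of the remaining registers, and
  $(x_v)_{v\in h}$ are the sealed values of some run of the first $t$
  operations that has the same open records as the execution.

  This is true for $t=0$. Since all outcomes are fixed, each operation
  acts linearly, and it suffices to follow one term. For \op{Compute}
  and \op{Tell} the claim is preserved by construction. \op{Peek}
  annihilates the term unless $x_v$ is in the observed set, and in that
  case the run can be continued with this set. For \op{Send} with
  $u,v\in h$, we use the first part of Lemma~\ref{transfer}. If only
  $v$ is honest, then by the second part the term becomes a sum of
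  terms in which $v$ holds $(x_v,x)$ for various $x\in X_u$. Each of
  them belongs to a run, because $u$ is malicious. If $v$ is malicious,
  all honest sealed values stay the same, and the transfer only changes
  $\xi$.

  The final vector is not zero. So there is at least one term
  \eqref{term}, and hence a run with the required open records.
\end{proof}

\begin{corollary}\label{upper}
  Every network satisfies $A^*(\mN)\le2A(\oN)$.
\end{corollary}

\begin{proof}
  Take a classical protocol for $\oN$ with lists of size at most $a$.
  The channels that were not replaced are trivial. We may omit them, by
  letting each give a fixed output that is allowed for all inputs. Now
  keep every record of this protocol as a sealed value, starting with a
  \op{Compute} by which $s$ copies his input. A bit from $u$ to $v$ is
  replaced with a \op{Send}, followed by a \op{Compute} in which $v$
  derives that bit from $x_u$ and discards $x_u$. Every run then
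  follows an execution of the classical protocol. At the end, $r$
  performs a \op{Peek} and outputs the union of the lists that belong
  to the at most two records he sees. Theorem~\ref{simulate} turns this
  into a protocol for $\mN$.
\end{proof}

\section{Networks of Channels}

We now calculate $A^*(\mN)$. The following definition describes $L$
situations that the receiver cannot tell apart. One should think of
$i\sim_vj$ as saying that $v$ has the same sealed value in situations
$i$ and $j$, and of $i\approx_vj$ as saying that he has the same open
record.

\begin{definition}
  A \emph{confusion} of size $L$ consists of honest sets
  $h_1,\dots,h_L\in\mH$, not necessarily different, and of two
  equivalence relations $\sim_v$ and $\approx_v$ on
  $I_v=\{i: v\in h_i\}$ for every player $v$, such that the following
  holds.
  \begin{enumerate}
  \item[(C1)] For every link $\{u,v\}$, the relations $\sim_u$ and
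    $\sim_v$ agree on $I_u\cap I_v$.
  \item[(C2)] If $\mW_{uv}$ is perfect and $i,j\in I_u\cap I_v$, then
    $i\approx_vj$ implies $i\approx_uj$.
  \item[(C3)] Every class of $\approx_v$ is the union of at most two
    classes of $\sim_v$.
  \item[(C4)] The relation $\approx_s$ is equality, and $\approx_r$ has
    only one class.
  \end{enumerate}
\end{definition}

The lower bound combines two known ideas. We assemble a larger network
from copies of the players, as Fischer, Lynch and Merritt did
\cite{flm86}, and we keep two quantum states non-orthogonal step by
step, as in \cite[Proposition 2]{dsw16}. In our case the two states
come from two executions of the larger network, and they are compared
after exchanging certain copies.

\begin{lemma}\label{lower}
  If a network $\mN$, two-way or not, has a confusion of size $L$, then
  $A^*(\mN)\ge L$.
\end{lemma}

\begin{proof}
  Fix a protocol and different inputs $m_1,\dots,m_L$. We will find
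  executions for $(h_1,m_1),\dots,(h_L,m_L)$ in which $r$ has the same
  record.

  \emph{The larger network.} For every player $v$ and every class of
  $\sim_v$, take one \emph{copy} of $v$. Copies of two neighbors $u$
  and $v$ are \emph{joined} if their classes intersect. By (C1), a copy
  of $v$ is joined to at most one copy of each neighbor $u$. Two
  different copies of $v$ are \emph{twins} if they lie in the same
  class of $\approx_v$. By (C3), a copy $Q$ has at most one twin, which
  we call $Q^\dagger$. Let $C$ be the set of copies that have a twin.
  By (C3) and (C4), the copies of $s$ are the sets $\{i\}$ and have no
  twins, and $r$ has either one copy or two copies that are twins.

  Every copy follows the program of its player, and the copy $\{i\}$ of
  $s$ has the input $m_i$. Joined copies share the link state and the
  channels of their link. If a copy of $v$ is joined to no copy of the
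  neighbor $u$, it gets its half of a link state whose other half is
  never touched, and it may receive any output of $\mW_{uv}$.
  Executions of the larger network are defined as before.

  Restrict such an execution to the copies whose class contains $i$.
  There is one for every player in $h_i$, and those of neighbors are
  joined. The vector of the whole execution is obtained from that of
  the restriction by adding further tensor factors and applying further
  operators.\footnote{We ignore the untouched tensor factors that
  belong entirely to malicious players.} So the latter vector is not
  zero, and the restriction is an execution for $(h_i,m_i)$.

  \emph{Two executions.} We construct two executions $e$ and $e'$ of
  the larger network step by step. Let $\rho$ be the unnormalized
  reduced state of the current vector of $e$ on the registers of the
  copies in $C$. Let $\rho'$ be the same for $e'$, but with the
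  registers of every two twins exchanged. (If $C$ is empty, these are
  the squared norms of the vectors.) We maintain two conditions.
  \begin{enumerate}
  \item[(a)] For all $Q\in C$, the record of $Q$ in $e$ equals the
    record of $Q^\dagger$ in $e'$.
  \item[(b)] $\tr(\rho\rho')>0$. In particular, neither vector is zero.
  \end{enumerate}
  At the start, (a) holds because $C$ contains no copy of $s$. For (b),
  write each link state in its Schmidt basis, numbered so that the
  coefficient of $\ket0\ket0$ is positive. Then $\rho$ and $\rho'$ have
  non-negative entries, and both have a positive diagonal entry at
  $\ket{0\cdots0}$.

  Suppose that the next step is an instrument of $v$. We treat the
  copies $Q$ of $v$ one after the other. If $Q\notin C$, the reduced
  states that belong to its outcomes in $e$ sum to $\rho$, so one of
  the outcomes preserves (b). We then choose an outcome for $Q$ in $e'$
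  in the same way. If $Q\in C$, then by (a) the copy $Q$ in $e$ and the
  copy $Q^\dagger$ in $e'$ apply the same instrument $(K_o)$. By (b),
  \[ \sum_o\sqrt{\rho}\,K_o^*K_o\sqrt{\rho'}
     =\sqrt{\rho}\sqrt{\rho'}\ne0 . \]
  We give both copies an outcome $o$ whose summand is not zero. This
  preserves (a). It also preserves (b), since
  $\tr(K_o\rho K_o^*\,K_o\rho'K_o^*)$ is the squared Hilbert--Schmidt
  norm of that summand.

  Suppose that the next step is a use of $\mW_{uv}$. This does not
  affect (b). Copies of $v$ outside $C$ get any allowed outputs. For a
  copy $Q\in C$ of $v$, we need one output that is allowed both for $Q$
  in $e$ and for $Q^\dagger$ in $e'$. It exists if one of the two is
  joined to no copy of $u$. It also exists if the channel is not
  perfect, since any two inputs then have a common output. So let the
  channel be perfect, and let $Q$ and $Q^\dagger$ be joined to the
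  copies $P$ and $P'$ of $u$. Choose $i\in P\cap Q$ and
  $j\in P'\cap Q^\dagger$. Then $i\approx_vj$ and $i\not\sim_vj$, so
  (C2) and (C1) give $i\approx_uj$ and $i\not\sim_uj$. Hence
  $P'=P^\dagger$. By (a) the two inputs are equal, and again there is a
  common output.

  This completes the construction. If $r$ has one copy, we restrict $e$
  for every $i$. If he has two copies $R$ and $R^\dagger$, we restrict
  $e$ for $i\in R$ and $e'$ for $i\in R^\dagger$. By (a), the receiver
  has the same record in all $L$ executions, and his list must contain
  $m_1,\dots,m_L$.
\end{proof}

\begin{theorem}\label{exact}
  For every two-way network $\mN$, the ambiguity $A^*(\mN)$ is the
  supremum of the sizes of its confusions.
\end{theorem}

\begin{proof}
  By Lemma~\ref{lower}, it suffices to show that $A^*(\mN)<L$ if there
  is no confusion of size $L$. Consider the sealed protocol that
  repeats the following round $2|V|L$ times, with a fixed order of the
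  operations within each phase.
  \begin{enumerate}
  \item Every player uses \op{Compute} to replace $x_v$ with
    $(x_v,y_v)$.
  \item \op{Send} is performed for every ordered pair of neighbors.
  \item Every player performs \op{Peek}.
  \item \op{Tell} is performed for every perfect channel.
  \end{enumerate}
  The receiver outputs all $m$ such that some run for some $(h,m)$ ends
  with his open record. We implement this protocol by
  Theorem~\ref{simulate}, which guarantees that the sender's input is
  on the list.

  Assume that a list has at least $L$ elements. Then there are runs for
  $(h_1,m_1),\dots,(h_L,m_L)$, with different inputs, that end with the
  same $y_r$. At any moment and for $i,j\in I_v$, write $i\sim_vj$ if
  $x_v$ is the same in the runs $i$ and $j$, and $i\approx_vj$ if $y_v$
  is the same. No operation erases anything, so these $2|V|$ relations
  can only become finer. Their total number of classes is always
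  between $1$ and $2|V|L$. Hence there is a round during which none of
  them changes.

  Consider the relations of that round. After the first phase $x_v$
  determines $y_v$, so $\sim_v$ refines $\approx_v$. After the third
  phase $y_v$ determines a set of at most two values that contains
  $x_v$. Together, this gives (C3). After a \op{Send} between honest
  players, $x_v$ determines $x_u$. Since it is performed in both
  directions, (C1) holds. In the same way, \op{Tell} gives (C2).
  Finally, $y_s$ contains the input, and $y_r$ is at all times the same
  in all $L$ runs, which gives (C4). We have found a confusion of size
  $L$, a contradiction.
\end{proof}

If some $h\in\mH$ contains no path from $s$ to $r$, there are
confusions of every size: take $h_i=h$ for all $i$, and let both
relations have one class on the component of $r$ in $h$ and be equality
elsewhere. Otherwise, (C1), (C3) and (C4) show that different indices
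in one class of $\sim_r$ have different honest sets. The size is then
at most $2|\mH|$, and the maximum can be found by a finite search.

\begin{theorem}\label{two}
  Every two-way network satisfies
  \[ A(\oN)\le A^*(\mN)\le 2A(\oN). \]
  If all channels are perfect, then $A^*(\mN)=A(\mN)=A(\oN)$. If no
  channel is perfect, then $A^*(\mN)=2A(\oN)$.
\end{theorem}

\begin{proof}
  Call a confusion \emph{plain} if $\sim_v$ equals $\approx_v$ for all
  $v$. Then (C2) follows from (C1), so the plain confusions do not
  depend on the channels. Let $L_0$ be the supremum of their sizes.

  If all channels are perfect, then by (C2) the relations $\approx_v$
  of any confusion form a plain one, and Theorem~\ref{exact} gives
  $A^*(\mN)=L_0$. In this case the sealed protocol of that theorem can
  also be carried out classically, with \op{Peek} returning $\{x_v\}$.
  So $A(\mN)=L_0$ as well. In particular, $A(\oN)=L_0$ for every
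  two-way network, and the two inequalities follow from
  Lemma~\ref{lower} and Corollary~\ref{upper}.

  Now let no channel be perfect. Take two disjoint copies of a plain
  confusion, with no relations between them, and merge the two classes
  of $\approx_r$. Conditions (C1), (C3) and (C4) hold, and (C2) is
  void. Hence $A^*(\mN)\ge2L_0$.
\end{proof}

In \cite[Section 4]{wull04} it is suggested that every network can be
treated as a parallel concatenation of its paths. This is not exact,
which is why our relays have to copy. Take perfect channels along the
paths
\[ s,u,v,w_1,r,\qquad s,u,v,w_2,r,\qquad s,w_3,r, \]
and let the honest intermediate players be $\{u,v,w_1\}$,
$\{u,v,w_2\}$ or $\{v,w_1,w_2,w_3\}$. Each of the three paths may be
the only honest one, so their parallel concatenation has ambiguity $3$.
But let $v$ give the same value to $w_1$ and $w_2$. If their reports
agree, the receiver sees at most two values. If they differ, the third
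honest set is ruled out, and he can discard the report of $w_3$. So
lists of size $2$ suffice.

For the parallel concatenation itself, we do not need the network to be
two-way. Let $\mW_1,\dots,\mW_n$ be non-trivial channels. Their
\emph{parallel concatenation} has relays $1,\dots,n$, each linked to
$s$ and to $r$, and no other links. The channel from $s$ to $j$ is
perfect, the channel from $j$ to $r$ is $\mW_j$, and the channels in
the opposite directions are arbitrary. A malicious relay thus controls
both the input of his channel and the entanglement that comes with it.

\begin{theorem}\label{parallel}
  Let $\mN$ be the parallel concatenation of $\mW_1,\dots,\mW_n$, and
  let the possible sets of honest relays be the non-empty sets
  $g_1,\dots,g_k$. Then $A^*(\mN)$ is the maximum of
  $\sum_{i=1}^k(a_i+b_i)$ over all non-negative integers $a_i,b_i$ that
  satisfy, for every relay $j$,
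  \begin{equation}\label{program}
    \sum_{i:\,j\in g_i}a_i\le1,\qquad
    \sum_{i:\,j\in g_i}b_i\le1,\qquad
    \sum_{i:\,j\in g_i}(a_i+b_i)\le A(\mW_j).
  \end{equation}
\end{theorem}

\begin{proof}
  For the upper bound, the sender copies his input into his sealed
  value, and performs \op{Send} and \op{Tell} with every relay. Relay
  $j$ performs \op{Send} with $r$, and also \op{Tell} if $\mW_j$ is
  perfect. The receiver performs \op{Peek} and outputs all inputs that
  are consistent with his open record. Choose one run for each of them.
  In these runs $x_r$ takes at most two values, which divides them into
  two groups. Let $a_i$ and $b_i$ count the runs with honest relays
  $g_i$ in the two groups. If $j$ is honest, the input can be read from
  the part of $x_r$ that came from $j$. So $j$ is honest in at most one
  run of each group. If $\mW_j$ is perfect, the input can also be read
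  from $y_r$, and $j$ is honest in at most one run altogether. This
  gives \eqref{program}.

  Conversely, given a solution, take a first group of indices in which
  $g_i$ occurs $a_i$ times and a second one in which it occurs $b_i$
  times. Let the non-empty groups be the classes of $\sim_r$, let
  $\approx_r$ have one class, and let all other relations be equality.
  The first two inequalities give (C1), and the third gives (C2). Now
  apply Lemma~\ref{lower}.
\end{proof}

The third inequality alone is the integer program of
\cite[Theorem 2]{wull04}. Entanglement adds the condition that a
solution must split into two families of disjoint sets. This is
stronger than lowering every $A(\mW_j)$ to at most $2$: for three
channels of ambiguity $2$, one of which may be malicious, the value
drops from $3$ to $2$. If any single relay may be the only honest one,
the value is $n$ plus the number of noisy channels. So every integer
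between the bounds of Theorem~\ref{two} occurs.

The remaining corollaries treat exact transmission, serial
concatenation and threshold structures.

\begin{corollary}\label{one}
  In every network, $A^*(\mN)=1$ holds if and only if $A(\mN)=1$. This
  is the case if and only if, for all $h,h'\in\mH$, the set $h\cap h'$
  contains a directed path of perfect channels from $s$ to $r$.
\end{corollary}

\begin{proof}
  If the paths exist, we use the classical protocol (compare
  \cite{kgsr02}). The input is forwarded along every simple path of
  perfect channels, and the receiver accepts a value if all such paths
  within some honest set deliver it. The input is accepted, and any two
  accepted values arrived on a common path.

  If there is no such path for $h_1=h$ and $h_2=h'$, let every $\sim_v$
  be equality. Let $1\approx_v2$ exactly if $h\cap h'$ contains a
  directed path of perfect channels from $v$ to $r$. This is a
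  confusion of size $2$.
\end{proof}

Corollaries~\ref{upper} and \ref{one} show what becomes of the product
formula of \cite{wull04}.

\begin{corollary}
  With entanglement between neighbors, a serial concatenation of
  non-trivial channels through honest players has ambiguity $1$ if all
  of them are perfect, and ambiguity $2$ otherwise.
\end{corollary}

Finally, Dolev's condition $\kappa>2t$ for exact transmission over
perfect channels \cite{dolev82} turns out to be the condition for lists
of size two over noisy ones.

\begin{corollary}
  Let all channels of $\mN$ be noisy, and let $s$ and $r$ be
  non-adjacent. Let $\kappa$ be the largest number of internally
  disjoint paths between them, and let any set of at most $t$ other
  players be allowed to be malicious. If $\kappa\le t$, then
  $A^*(\mN)=\infty$. Otherwise,
  \[ A^*(\mN)=2\left\lfloor\frac{\kappa}{\kappa-t}\right\rfloor . \]
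  In particular, lists of size two suffice if and only if $\kappa>2t$.
\end{corollary}

\begin{proof}
  By Menger's theorem, a set $B$ of $\kappa$ other players separates
  $s$ from $r$. This settles the case $\kappa\le t$. Let $\kappa>t$. By
  the proof of Theorem~\ref{two}, we have to find the largest size $L$
  of a plain confusion.

  Fix $\kappa$ internally disjoint paths. Every $h_i$ contains at least
  $\kappa-t$ of them. By (C1) and (C4), no path lies in both $h_i$ and
  $h_j$ for $i\ne j$. Hence $L(\kappa-t)\le\kappa$.

  Conversely, if this inequality holds, choose disjoint subsets
  $B_1,\dots,B_L$ of $B$ of size $\kappa-t$, and let
  $h_i=(V\setminus B)\cup B_i$. Let $\sim_v$ have one class if $v$ is
  in the component of $r$ in $V\setminus B$, and let it be equality
  otherwise. Since $|I_v|\le1$ for $v\in B$, this is a plain confusion.
\end{proof}

\end{document}
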